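\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SRU}{\operatorname{SRU}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\Perg}{\mathbb{P}_{\mathrm{erg}}}

\begin{document}
\title{Block Size Overshoot in Sequential Recurrence-Based Coding of Multidimensional Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a sequential parser of $d$-dimensional arrays can afford never to decrease its block size, when each cubical block is encoded by a fixed-length pointer to a leading sub-block and the remaining symbols. We disprove the universality theorem for the recurrence-threshold algorithm of Krueger, Mont\'ufar, Seiler, and Siegmund-Schultze: for every dimension and threshold, its upper compression ratio on a $\bar d$-generic ergodic process is almost surely at least one. If block size $k$ must be kept until the array side has grown by a factor $1+\eta_k$, where $\eta_k\downarrow0$, then the algorithm is optimal for all ergodic processes of positive entropy if and only if $\liminf k\eta_k>0$. With this encoder, no rule with non-decreasing block size is optimal for all ergodic processes, whereas a simple recurrence-based rule that may shrink its blocks is.
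\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the choice of the block size in sequential pointer codes for finite-alphabet multidimensional arrays.

Krueger, Mont\'ufar, Seiler, and Siegmund-Schultze~\cite{KMSS} proposed a counterpart $\SRU_\phi$ of the Lempel-Ziv (LZ) algorithm~\cite{LZ78} that preserves the geometry of the data. It cuts the array into L-shaped shells and the shells into cubical blocks. A block is described by a pointer to an earlier block with the same corner part, and by the remaining symbols, which we call literals. The block size is raised from $k$ to $k+1$ once a fraction $\phi$ of the $k$-blocks hold repeated words. It is never lowered. Theorem~V.1 of~\cite{KMSS} states that this code attains the entropy of every ergodic process almost surely.

For a process of entropy $h>0$, the appropriate block size at array side $n$ is $(\log n^d/h)^{1/d}$. Smaller blocks need too many pointers, and larger blocks need too many literals. An algorithm that never lowers its block size cannot undo an overshoot. We ask whether it can avoid one. The answer has four parts, all valid in every dimension.

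First, $\SRU_\phi$ does overshoot. Just after a change of block size, its recurrence statistic rests on a very thin part of the array. A thin constant region in that place triggers a cascade of further changes. For every $\phi$ and for a generic ergodic process in Ornstein's $\bar d$-metric, there are almost surely infinitely many $n$ at which the code contains at least $(1-o(1))n^d$ literals. The same holds for a generic stationary coding of an i.i.d.\ field (Theorem~\ref{thm:generic}). Thus Theorem~V.1 of~\cite{KMSS} is false.

Second, one can make the algorithm wait until the array side has grown by a factor $1+\eta_k$ before it leaves block size $k$. For $\eta_k\downarrow0$, this gives optimality for all ergodic processes of positive entropy exactly when $\liminf k\eta_k>0$ (Theorem~\ref{thm:wait}). The criterion depends neither on $\phi$ nor on $d$.

Third, the restriction to positive entropy cannot be removed by a better rule. Consider the same shells and the same encoder, whose pointers are plain indices into the list of earlier blocks. Every rule with non-decreasing block size that is optimal for all ergodic processes of positive entropy fails, in the strong sense above, on some process of entropy zero (Theorem~\ref{thm:monotone}).

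Fourth, these shells and this encoder do give a universal code if the blocks may shrink. It suffices to keep the pointer cost per site close to a running average of the fraction of distinct words (Theorem~\ref{thm:universal}).

Universal codes for arrays have been known since the Peano-Hilbert scheme of Lempel and Ziv~\cite{LZ86}; see also~\cite{OM}. Block dictionary codes for sequences are universal when the block length is chosen for the whole input~\cite{NS,De}. For a recent study of which restrictions on matches preserve the universality of LZ77, see~\cite{Wu}. The known instability results for LZ-type codes~\cite{Vy,LP} concern individual sequences, whereas the failures found here have probability one. We know of no analysis of $\SRU_\phi$ other than~\cite{KMSS}.

Several of our ideas have earlier sources. The closest in spirit are Shields' counterexamples on Grassberger's entropy estimator and on string matching~\cite{Sh92a,Sh92b}, where rare long repetitions spoil a recurrence statistic. Positive results under a Doeblin condition are in~\cite{KASW}. That ergodic averages over short moving windows can diverge is classical~\cite{BJR}, as is the use of Baire category for such counterexamples~\cite{dJR}. Here the windows are chosen by the algorithm and move when the source is perturbed, which is the main difficulty. Lemma~\ref{lem:typical} is a version of the typical sampling sets of~\cite{Typ} and~\cite[Theorem~V.5]{KMSS}. Lemma~\ref{lem:repeat} adapts the repeated-words argument of Ornstein and Weiss~\cite{OW93,Sh96}. The summation by parts in Section~\ref{sec:universal} is the usual one from online gradient descent~\cite{Zi}.

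Sections~\ref{sec:settings} and~\ref{sec:alg} fix the notation and the algorithms. Section~\ref{sec:literals} bounds the number of literals from above and below. Sections~\ref{sec:generic}--\ref{sec:universal} prove the four theorems in turn, and Section~\ref{sec:remarks} comments on their scope.

\section{Settings}\label{sec:settings}

Fix $d\ge1$ and an alphabet $\{0,\dots,A-1\}$ with $A\ge2$. Logarithms have base $A$. Let $\Lambda_n=\{0,\dots,n-1\}^d$. A $k$-cube is a translate of $\Lambda_k$, and a $k$-word is the content of a $k$-cube. We write $x^n=x(\Lambda_n)$ and omit integer parts where they do not matter.

Stationary processes are taken on $\Z^d$, although the algorithms read only the non-negative orthant. The set of ergodic processes is $\Perg$, and $h=h(\mu)\in[0,1]$ is the entropy rate. A \emph{Bernoulli process} is a stationary coding of an i.i.d.\ field. The distance $\bar d(\mu,\nu)$ is the least probability of disagreement at the origin over stationary couplings of $\mu$ and $\nu$.

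We use the maximal ergodic inequality, and the pointwise ergodic and Shannon-McMillan-Breiman theorems along $(\Lambda_n)$~\cite{Li}. We also use the Rokhlin lemma for $\Z^d$ and the following standard facts~\cite{OW87,Sh96}. The metric $\bar d$ is complete, convergence in $\bar d$ implies weak convergence, and $h$ is $\bar d$-continuous. The ergodic processes and the Bernoulli processes form $\bar d$-closed sets. The product of an ergodic process and an i.i.d.\ field is ergodic.

\section{Sequential Algorithms}\label{sec:alg}

\subsection{The Coding Algorithm}

A \emph{rule} parses $x$ in steps, beginning with $m=0$. Given $x^m$, it chooses a block size $1\le k\le m+1$ and sets $m'=k(\lfloor m/k\rfloor+1)$. It cuts the \emph{shell} $\Lambda_{m'}\setminus\Lambda_{m'-k}$ regularly into $k$-cubes, called blocks, and continues from $m'$. The interval $[m'-k,m')$ is the \emph{range} of the shell. Only the first shell after a change of block size can overlap earlier shells.

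The successive values of $m$ are the \emph{checkpoints}. Every interval $[a,3a]$ with $a\ge1$ contains one. For $m\le s<m'$ we call $k(s)=k$ the block size at \emph{time} $s$. It is determined by $x^s$. The rule is \emph{monotone} if $k(s)$ is always non-decreasing.

List the blocks shell by shell, and lexicographically within each shell. Let $k_i$ be the side of the $i$-th block. Its \emph{leading} $l$-cube is the $l$-cube with the same smallest site. Let $l_i\ge0$ be the largest $l\le k_i$ such that its leading $l$-word is also the leading $l$-word of an earlier block of side at least $l$. As in~\cite{KMSS}, the block is encoded by the index of that earlier block, by $l_i$, and by $k_i^d-l_i^d$ literals. If $N$ blocks have been parsed at the checkpoint $n$, the code length is
\begin{equation}\label{eq:length}
|C(x^n)|=\sum_{i\le N}\big(\lceil\log i\rceil+\lceil\log(k_i+1)\rceil\big)+U(n),
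\qquad U(n)=\sum_{i\le N}(k_i^d-l_i^d).
\end{equation}
Charging $\lceil\log N\rceil$ for every pointer, as in~\cite{KMSS}, changes none of our arguments.

A rule is \emph{optimal} for $\mu$ if $|C(x^n)|/n^d\to h(\mu)$ almost surely. It \emph{collapses} on $\mu$ if $\limsup U(n)/n^d\ge1$ almost surely. Both limits are taken along checkpoints. In our optimality results the block size is polylogarithmic in $n$, so a last incomplete shell would add only $o(n^d)$.

\subsection{The Parsing Algorithm}

Let $0<\phi<1$, and let $\eta=(\eta_k)$ be a non-increasing sequence in $[0,1]$ with limit $0$. The monotone rule $\SRU_{\phi,\eta}$ works in stages. Put $n_0=0$. Stage $k$ begins at $n_{k-1}$ and uses block size $k$. Let $J$ be the fraction of the blocks parsed so far in this stage whose word occurs at least twice among them. The stage ends at the first checkpoint $n_k>n_{k-1}$ at which
\[
J\ge\phi\qquad\text{and}\qquad n_k\ge(1+\eta_k)n_{k-1}.
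\]
For $\eta=0$ this is the algorithm $\SRU_\phi$ of~\cite{KMSS}.

A stage with at least $A^{k^d}/(1-\phi)$ blocks has $J\ge\phi$. Hence $n_k\le2n_{k-1}+k\lceil A^{k^d}/(1-\phi)\rceil$. It follows that, uniformly in $x$,
\begin{equation}\label{eq:growth}
n_k\le A^{2k^d}\qquad\text{for all large }k.
\end{equation}

\section{Bounds on the Number of Literals}\label{sec:literals}

\subsection{Upper Bounds}

In this subsection $\mu\in\Perg$ has entropy $h$. For $h>0$ we put $\kappa(n)=(\log n^d/h)^{1/d}$.

\begin{lemma}\label{lem:typical}
For $0<\delta<1$ there are $k_0$ and sets $\T_k$ of $k$-words, $k\ge k_0$, with $|\T_k|\le A^{k^d(h+\delta)}$ and the following property. For almost every $x$ and all large $n$, every family of disjoint cubes in $\Lambda_n$ that have sides at least $k_0$ and hold words outside $\bigcup_k\T_k$ has total volume at most $\delta n^d$.
\end{lemma}

\begin{IEEEproof}
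Let $\gamma=\delta/4$. Choose $q$ with $q^{-d}\le\gamma$ and a set of at most $A^{q^d(h+\gamma)}$ \emph{good} $q$-words of total probability greater than $1-\gamma\delta$. Let $\T_k$ consist of the $k$-words with at most $\gamma k^d$ bad $q$-sub-cubes.

For such a word, one of the $q^d$ regular $q$-grids has at most $\gamma(k/q)^d$ bad cubes. Specify this grid, which of its cubes are bad, their contents, the good words, and the symbols near the boundary. This gives $\log|\T_k|\le k^d(h+3\gamma+o(1))$.

By the ergodic theorem, $\Lambda_n$ eventually contains at most $\gamma\delta n^d$ bad $q$-cubes. Each $k$-cube of the family contains more than $\gamma k^d$ of them, which gives the volume bound.
\end{IEEEproof}

\begin{lemma}\label{lem:repeat}
Let $0<h'<h$. Consider families of disjoint cubes in $\Lambda_n$, each of volume at least $\log n^d/h'$, in which every word occurs at least twice. Almost surely, the largest total volume of such a family is $o(n^d)$.
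\end{lemma}

\begin{IEEEproof}
Fix $\beta>0$ and suppose that a family has volume at least $2\beta n^d$. Keep one cube for each word and call the others copies. Their union $\Xi$ has $|\Xi|\ge\beta n^d$. We describe $x^n$ as follows.

There are $O(n^d/\log n)$ copies, so their corners and sides cost $o(n^d)$ symbols. The positions of their originals cost at most $h'|\Xi|$. Outside $\Xi$ we use a $q$-grid as in the preceding proof. The sites within distance $q$ of the boundary of a copy or of $\Lambda_n$ number $o(n^d)$. For almost every $x$ and large $n$, the total length is at most
\[
h'|\Xi|+(h+\gamma)(n^d-|\Xi|)+2\gamma n^d+o(n^d)\le\big(h-(h-h')\beta+3\gamma+o(1)\big)n^d .
\]
For small $\gamma$, this places $x^n$ in a fixed set of at most $A^{(h-c)n^d}$ words, with $c>0$. By the Shannon-McMillan-Breiman theorem and the Borel-Cantelli lemma, this almost surely happens only finitely often.
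\end{IEEEproof}

\begin{lemma}\label{lem:few}
Let $h>0$. For almost every $x$ the following holds for every rule. Suppose that, after discarding blocks of total volume $o(n^d)$, the blocks parsed up to the checkpoint $n$ are disjoint and have sides $(1+o(1))\kappa(n)$. Then $U(n)=o(n^d)$.
\end{lemma}

\begin{IEEEproof}
Fix $0<\alpha<1$ and let $l=\lfloor(1-\alpha)\kappa(n)\rfloor$. Take $\delta$ so small that $(1-\alpha)^d(h+\delta)<h$. Then $|\T_l|\le n^{d-c}$ for some $c>0$. The retained blocks with $l_i<l$ have pairwise distinct leading $l$-words. By Lemma~\ref{lem:typical}, there are at most $|\T_l|+\delta n^d/l^d$ of them. Hence
\[
\limsup U(n)/n^d\le\delta(1-\alpha)^{-d}+1-(1-\alpha)^d .
\]
Let $\delta\to0$ and then $\alpha\to0$.
\end{IEEEproof}

\subsection{Lower Bounds}

An $l$-cube in $\Lambda_n$ is \emph{duplicated} if a different, possibly overlapping, $l$-cube in $\Lambda_n$ holds the same word. Let $V(n,l)$ be the number of sites covered by duplicated $l$-cubes.

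\begin{lemma}\label{lem:many}
Suppose that a monotone rule has $k(s)\ge K\ge2l$. Then at every checkpoint $n\ge s$,
\[
U(n)\ge n^d-s^d-2(l/K)^dn^d-V(n,l).
\]
\end{lemma}

\begin{IEEEproof}
Let $z\in\Lambda_n\setminus\Lambda_s$, and let block $i$ be the first one containing $z$. Its side $k$ is at least $K$. Suppose that $z$ is not a literal of this block, so that it lies in the leading $l_i$-cube. The earlier cube with the same word does not contain $z$, so it is a different cube. If $l_i\ge l$, then $z$ is therefore counted in $V(n,l)$.

Otherwise $z$ lies in the leading $l$-cube. Let the step that parses the block go from $m$ to $m'$. Some coordinate of $z$ is at least $m$, and that coordinate is less than $m'-k+l$. Thus $m'-m>k/2$, and at least half of the block lies outside $\Lambda_m$. These parts of different blocks are disjoint. So there are at most $2n^d/K^d$ such blocks, each accounting for at most $l^d$ sites.
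\end{IEEEproof}

To bound $V$, suppose that the symbols are independent, and that a cube $\lambda$ has $f$ sites at which no symbol has probability above $\pi$. Then
\begin{equation}\label{eq:collision}
\Pr\big(x(\lambda)=x(\lambda+v)\big)\le\pi^f\qquad\text{for all }v\ne0 .
\end{equation}
This follows by revealing the sites in an order in which $z+v$ always precedes $z$.

The next lemma reduces collapse to a single perturbation. In its statement and its applications, the constants in $O(\eps)$ depend only on $d$.

\begin{lemma}\label{lem:baire}
Fix a rule and a non-empty class $\Cc\subseteq\Perg$. Suppose that for every $\nu\in\Cc$ and every small $\eps>0$ there is $\mu\in\Cc$ with $\bar d(\mu,\nu)=O(\eps)$ such that, with $\mu$-probability $1-O(\eps)$,
\begin{equation}\label{eq:bad}
U(n)\ge(1-O(\eps))\,n^d\quad\text{at some checkpoint }n\ge1/\eps .
\end{equation}
Then the rule collapses on a dense $G_\delta$ subset of the $\bar d$-closure of $\Cc$.
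\end{lemma}

\begin{IEEEproof}
Let $E_j$ be the event that $U(n)>(1-1/j)n^d$ at some checkpoint $n\ge j$. It is a union of cylinder sets, so $\{\mu:\mu(E_j)>1-1/j\}$ is open. By assumption, this set is dense in the closure of $\Cc$. The events $E_j$ decrease, so a measure in all these sets gives $\bigcap_jE_j$ probability one. Apply Baire's theorem.
\end{IEEEproof}

\section{Generic Collapse}\label{sec:generic}

\begin{theorem}\label{thm:generic}
For every $0<\phi<1$, the algorithm $\SRU_\phi$ collapses on a dense $G_\delta$ subset of $(\Perg,\bar d)$. It also collapses on a dense $G_\delta$ subset of the Bernoulli processes.
\end{theorem}

\subsection{Outline of the Proof}

We overwrite the array with sparse random plates of zeros. At each stage end there is a small chance that plates cover the shells just ahead. This chance does not depend on the thickness of the plates, so a bounded number of stage ends suffices (Lemma~\ref{lem:trials}). Inside the plates the block size overshoots, and Lemma~\ref{lem:many} applies.

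\subsection{Formal Proof}

Fix a small $\eps$ and a large integer $W$. Let $\xi_1,\dots,\xi_d$ be independent stationary Markov chains on $\{0,1\}$, indexed by $\Z$. At each step, a chain is redrawn with probability $1/W$, and a redrawn value is $1$ with probability $\eps^2$. A change of value is a \emph{switch}. The \emph{plates} form the set
\[
Z=\{z\in\Z^d:\xi_e(z_e)=1\text{ for some }e\},
\]
which has density at most $d\eps^2$. The process $\xi_e^+(s)=\max_{|s'-s|\le\sqrt W}\xi_e(s')$ has mean at most $2\eps^2$. By the maximal inequality, with probability at least $1-2d\eps$,
\begin{equation}\label{eq:sparse}
\sum_{0\le s<n}\xi_e^+(s)\le\eps n\qquad\text{for all $n\ge1$ and all $e$.}
\end{equation}
In that case, for $l\le\sqrt W$, the $l$-cubes meeting $Z$ cover at most $d\eps n^d$ sites of $\Lambda_n$.

Put $B=\lceil5/(1-\phi)\rceil$, so that $B\ge6$ and $1-4/B>\phi$. A stage end $\sigma$ is \emph{lucky} if all chains equal $1$ throughout $[\sigma+W,\sigma+BW]$.

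\begin{lemma}\label{lem:trials}
There is $M=M(\eps,\phi,d)$, independent of $W$, with the following property. Take a random array independent of the chains, set it to $0$ on $Z$, and run $\SRU_{\phi,\eta}$. Let $s_0<\dots<s_{2M}$ be fixed times with gaps at least $BW$. Call $(s_{2j},s_{2j+1}]$, $0\le j<M$, the windows. Then the probability that every window contains a stage end, but no window contains a lucky one, is at most $\eps$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal F_s$ be generated by the original array and the chains up to index $s$. The first stage end after $s_{2j}$ is a stopping time. By the strong Markov property, its conditional probability of being lucky is at least $p=(\frac12\eps^24^{-B})^d$. Indeed, it suffices that each chain is redrawn within $W$ steps, that the last of these draws gives $1$, and that no draw occurs in the next $(B-1)W$ steps. If this stage end lies in its window, then whether it is lucky is known at time $s_{2j+2}$. So the probability in question is at most $(1-p)^M$.
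\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:generic}]
Take a sample of $\nu\in\Perg$. Independently at each site, with probability $\eps$, replace the symbol by a uniform one. Then set the symbols on $Z$ to $0$. We let $W\to\infty$ with $\eps$ fixed.

Choose $c$ so that $l(n)=\lceil(c\log n)^{1/d}\rceil$ satisfies $(1-\eps/2)^{l(n)^d}\le n^{-2d-2}$. Apply~\eqref{eq:collision} conditionally on the sample and on $Z$. With probability $1-o(1)$, for all $n\ge W$, every duplicated $l(n)$-cube in $\Lambda_n$ meets $Z$.

Let $K(s)=\lceil l(3s/\eps)/\eps\rceil$, and say that there is an \emph{overshoot} at $s$ if $k(s)\ge K(s)$. By~\eqref{eq:growth}, there is an integer $D\ge2$, independent of $W$, such that a stage ends in $(s,s^D]$ whenever $s$ is large and there is no overshoot at $s$. Put $s_j=W^{D^j}$.

Suppose that there is no overshoot in $[s_0,s_{2M}]$. Then every window contains a stage end, and up to time $s_{2M}$ the block size stays below $\bar K=K(s_{2M})=O(\log W)$. We claim that no stage end $\sigma$ in a window is lucky.

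Assume that $\sigma$ is lucky. The stage in progress at $\sigma+2W$ began no earlier than $\sigma$. If it lasted until $\sigma+(B-1)W$, a fraction at least $(B-3)/(B-1)-o(1)>\phi$ of its shells would consist of zeros. These are its last and hence its largest shells, so $J>\phi$, and the stage would have ended already. Thus it ends before $\sigma+(B-1)W$. The following stages see only zeros and take at most two shells each. The block size then reaches $\bar K$ within a further time $2\bar K^2<W$, a contradiction.

By Lemma~\ref{lem:trials}, with probability at least $1-\eps$ there is an overshoot at some $s\in[s_0,s_{2M}]$. Take a checkpoint $n\in[s/\eps,3s/\eps]$. Then $l(n)\le\eps K(s)$ and $l(n)\le\sqrt W$. By Lemma~\ref{lem:many} and~\eqref{eq:sparse}, the event~\eqref{eq:bad} has probability $1-O(\eps)$.

Finally, replace the indicator of $Z$ by an independent Bernoulli process that is weakly close to it. To obtain one, take a large cubical Rokhlin tower in an i.i.d.\ field and fill its cubes with independent samples of $Z$. The event~\eqref{eq:bad} is open, so it keeps probability $1-O(\eps)$. The resulting process is within $O(\eps)$ of $\nu$. It is a stationary coding of the product of $\nu$ and an i.i.d.\ field. Hence it is ergodic, and it is Bernoulli if $\nu$ is. Lemma~\ref{lem:baire} applies to both classes.
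\end{IEEEproof}

\section{The Critical Waiting Time}\label{sec:wait}

\begin{theorem}\label{thm:wait}
Let $0<\phi<1$, and let $(\eta_k)$ be a non-increasing sequence in $[0,1]$ with limit $0$.
\begin{enumerate}
\item[(a)] If $\liminf k\eta_k>0$, then $\SRU_{\phi,\eta}$ is optimal for every ergodic process of positive entropy. For each such process, $k(n)/\kappa(n)\to1$ almost surely.
\item[(b)] If $\liminf k\eta_k=0$, then the entropies of the ergodic processes on which $\SRU_{\phi,\eta}$ collapses are dense in $[0,1]$.
\end{enumerate}
\end{theorem}

\subsection{Outline of the Proof}

In case (a), raising the block size by a fixed factor takes a fixed fraction of the array. Lemma~\ref{lem:repeat} then excludes an overshoot.

In case (b), the plates may have to be almost as thick as the array is wide. We therefore need many stage ends at comparable times. For $d\ge2$ this cannot be expected of a homogeneous source, since $\kappa$ grows too slowly. We force the stage ends by letting the local entropy decrease slightly in one direction. The plates could interfere by causing a small overshoot, after which no stage would end for a long time. We control this with a stopping time. Before it the plates cause no overshoot, and after it they very probably cause a large one.

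\subsection{Proof of Part (a)}

Let $\eta_k\ge c/k$ for large $k$. We first show that $k/\kappa(n_k)\to1$ almost surely.

\emph{Upper bound.} Suppose that $K>(1+\alpha)^2\kappa(n_K)$ for some $\alpha>0$ and infinitely many $K$. Put $K_0=\lfloor K/(1+\alpha)\rfloor$. The waiting condition gives $n_K\ge(1+c\alpha/(1+\alpha))n_{K_0}$. So the stages $K_0<k\le K$ cover a fixed positive fraction of $\Lambda_{n_K}$.

Each stage covers a set $\Lambda_b\setminus\Lambda_a$, which corresponds to an interval $[a,b)$. A minimal subcover of a finite union of intervals splits into two families of disjoint intervals. Hence some disjoint stages among these cover at least half of that volume. In each of them, a fraction at least $\phi$ of the blocks hold repeated words. All these blocks have side greater than $(1+\alpha)\kappa(n_K)$. This contradicts Lemma~\ref{lem:repeat}. Thus $\limsup k/\kappa(n_k)\le1$.

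\emph{Lower bound.} Choose $\zeta>0$ with $1+2\zeta\le A^{h/d}$. Put $\beta=1-(1+\zeta)^{-d}$ and let $0<\delta<(1-\phi)\beta/2$. Suppose that $k$ is large and $n_k>(1+2\zeta)n_{k-1}$. Since $k=o(n_k)$, the checkpoint $m=n_k-k$ exceeds $(1+\zeta)n_{k-1}$. The waiting condition holds at $m$, so $J<\phi$ there. Counting the unrepeated words with Lemma~\ref{lem:typical}, we get
\[
(1-\phi)\beta m^d\le k^d|\T_k|+\delta m^d .
\]
Hence $n_k\le b_k:=A^{k^d(h+2\delta)/d}$. So $n_k\le\max\{(1+2\zeta)n_{k-1},b_k\}$ for all large $k$. Since $b_k\ge(1+2\zeta)b_{k-1}$, the ratio $n_k/b_k$ is bounded. Letting $\delta\to0$ gives $\liminf k/\kappa(n_k)\ge1$.

\emph{Code length.} It follows that $k(n)\sim\kappa(n)$. Discard the first shell of each stage and the shells parsed before time $n/\log^2n$. Their total volume is $O(n^d/\log^2n)$. The other blocks are disjoint and have sides $(1+o(1))\kappa(n)$. Thus $N\sim hn^d/\log n^d$, and the first sum in~\eqref{eq:length} is $(h+o(1))n^d$. By Lemma~\ref{lem:few}, $U(n)=o(n^d)$. \hfill\IEEEQED

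\subsection{Proof of Part (b)}

For a non-empty periodic set $\omega\subseteq\Z^d$, let $\nu_\omega$ be the following process. Put independent uniform symbols on the sites of $\omega$, which we call \emph{free}, put $0$ elsewhere, and shift uniformly over a period. This process is ergodic, and its entropy is the density of $\omega$. It suffices to verify the hypothesis of Lemma~\ref{lem:baire} for the class of all $\nu_\omega$.

\emph{Constants.} Let $\omega$ have density $\rho$ and period $P$ in each coordinate. Let $\eps$ be small, with
\begin{equation}\label{eq:gap}
d\eps<\phi-(\lceil\phi d\rceil-1)/d .
\end{equation}
Take $B$ and $M$ from Section~\ref{sec:generic}, and put
\[
t_j=\eps^2B^{j-2M-1}\quad(0\le j\le2M),\qquad Q=\lceil1/t_0\rceil,\qquad\theta=\eps t_0/B .
\]
For $0\le y<1$ and $1\le j\le d$ we have
\begin{equation}\label{eq:concave}
1-y^j\ge(j/d)(1-y^d),
\end{equation}
with strict inequality if $j<d$. Apply this with $y=a/(a+\theta)$. By compactness and $\phi<1$, there is $\gamma>0$ such that, for all $a\in[0,1]$ and all integers $j\in[\phi d,d]$,
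\begin{equation}\label{eq:surplus}
(a+\theta)^d-a^j(a+\theta)^{d-j}\ge\phi\big((a+\theta)^d-a^d\big)+2\gamma .
\end{equation}

For a large multiple $R$ of $PQ^3$, put
\[
K=(\log R^d)^{1/d},\qquad l=\lceil(7/\rho)^{1/d}K\rceil,\qquad\bar K=\lceil l/\eps\rceil .
\]
We let $R\to\infty$ along a sequence on which
\begin{equation}\label{eq:short}
\sum_{K/4\le k\le\bar K}\eta_k\to0 .
\end{equation}
To find one, take $j\to\infty$ with $j\eta_j\to0$, and let $R$ be the least multiple of $PQ^3$ with $K\ge4j$. The sum is then at most $\bar K\eta_j=O(j\eta_j)$. By~\eqref{eq:growth}, $k(s)\ge K/4$ for all $s\ge\sqrt R$.

\emph{The perturbation.} For $0\le r<Q$, let
\[
\omega_r=\{z\in\omega:\lfloor z_1/P\rfloor\bmod Q^2\ge r\}.
\]
These sets decrease. They have period $PQ^2$ and densities $\rho_r=\rho(1-r/Q^2)\ge\rho/2$. \emph{Slab} $r$ is the part of $\Lambda_R$ with $rR/Q\le z_1<(r+1)R/Q$. Draw plates $Z$ with $W=\lfloor t_0R/B\rfloor$. Let $\omega'$ be the $R$-periodic set that equals $\omega_r\setminus Z$ on slab $r$. The expected density of $\omega\setminus\omega'$ is at most $1/Q+d\eps^2$.

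We show that~\eqref{eq:bad} has probability $1-O(\eps)$ when $Z$, the symbols, and the origin $\mathbf o\in\Lambda_R$ are all random. Then for some fixed $Z$, both the probability that~\eqref{eq:bad} fails and the density of $\omega\setminus\omega'$ are $O(\eps)$. For this $Z$ and small $\eps$, the set $\omega'$ is non-empty and $\nu_{\omega'}$ is the required process.

With probability $1-O(\eps)$ we have $\mathbf o+\Lambda_{3\eps R}\subseteq\Lambda_R$. Fix such an $\mathbf o$ and measure coordinates from it. The law of the chains is unchanged, and all estimates below are uniform in $\mathbf o$. An $l$-cube in $\Lambda_{3\eps R}$ that avoids $Z$ has at least $3\log R^d$ free sites. By~\eqref{eq:collision}, with probability $1-o(1)$ no such cube is duplicated. Apply Lemma~\ref{lem:many} and~\eqref{eq:sparse} at a checkpoint in $[\eps R,3\eps R]$. It remains only to show that the event
\[
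F=\{k(\eps^2R)<\bar K\}
\]
has probability $O(\eps)$.

\emph{A regularity event.} We use the windows of Lemma~\ref{lem:trials} with $s_j=t_jR$. Each has the form $(tR,BtR]$. For a given window, let $r$ be the last slab meeting $\Lambda_{tR}$, and put
\[
k^*=\big\lceil\big(2/(\rho_r+\rho_{r+1})\big)^{1/d}K\big\rceil .
\]
Sites with $z_1\ge2tR$ lie in slabs after $r$. Hence there is a constant $c>0$ such that, for large $R$:
\begin{enumerate}
\item[(P1)] every $k^*$-cube in $\Lambda_{tR}$ that avoids $Z$ has at least $(1+c)\log R^d$ free sites;
\item[(P2)] for each $k\le k^*$, the $k$-cubes in $\Lambda_{BtR}\cap\{z_1\ge2tR\}$ hold at most $R^{d(1-c)}$ different words.
\end{enumerate}
Put $\beta=\min\{\gamma/2,\eps\}$. Let $\Omega$ be the event that~\eqref{eq:sparse} and the following two statements hold.
\begin{enumerate}
\item[(P3)] The switches of all the chains in $[0,R]$ are more than $\sqrt R$ apart.
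\item[(P4)] For every window and all multiples $0\le a<n\le tR$ of $k^*$, at most $\beta N$ of the $N$ regular $k^*$-blocks of $\Lambda_n\setminus\Lambda_a$ both avoid $Z$ and hold a word that is repeated among these $N$ blocks.
\end{enumerate}
Statement (P3) fails with probability $O(R^{3/2}/W^2)=o(1)$. For (P4), condition on $Z$ and list the blocks meeting $Z$ first. If (P4) fails for $(a,n)$, then at least $b=\lceil\beta N/2\rceil$ blocks avoiding $Z$ hold the same word as an earlier block in the list. By (P1), this has probability at most $2^N(NR^{-d(1+c)})^b$.

Let $N_0=\lceil8/(c\beta)\rceil$. At most $N_0R$ pairs $(a,n)$ have $N\le N_0$, and for each of them the bound is $O(R^{-1-c})$. For each of the at most $R^2$ other pairs, it is at most $(2R^{-c\beta/2})^N\le R^{-3}$. Hence $\Pr(\Omega)=1-O(\eps)$.

\emph{Critical times.} Consider the stage in progress at time $s$. Let $N(s)$ be the number of its blocks parsed up to the last checkpoint $m\le s$. Let $N'(s)$ be the number of those whose word is repeated among them. Define the \emph{deficit}
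\[
\Delta(s)=k(s)^d\big(\phi N(s)-N'(s)\big).
\]
It is zero when a stage begins, and $\Delta<0$ means $J>\phi$. A time $s$ is \emph{hot} if $\sum_e\xi_e(s)\ge\phi d$. It is \emph{critical} if it is hot, $0\le s\le t_{2M}R$, and $\Delta(s)\le\gamma R^d$. The first critical time $\tau$ is a stopping time for the filtration of Lemma~\ref{lem:trials}. We prove three statements for large $R$.

\emph{Part one: on $F$, if $\tau$ exists, then some chain switches in $(\tau,\tau+3\theta R]$.}
Suppose not. Then $j\ge\phi d$ chains equal $1$ throughout this interval, which ends before $\eps^2R$. Let $s=\tau+\sqrt R$, so that $\Delta(s)\le(\gamma+o(1))R^d$.

Suppose that the stage in progress at $s$ lasts beyond $s+\theta R$, and put $a=s/R$. The blocks added in between have volume $((a+\theta)^d-a^d+o(1))R^d$. Among them, the zero blocks have volume at least $((a+\theta)^d-a^j(a+\theta)^{d-j}-o(1))R^d$. By~\eqref{eq:surplus}, $\Delta(s+\theta R)<0$. The waiting time is $o(R)$, so the stage would have ended already. Thus it ends by time $s+\theta R$.

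Consider a later shell with range $[qk,(q+1)k)$ inside the interval. By~\eqref{eq:concave} with $y=q/(q+1)$, a fraction at least $j/d\ge\phi$ of its blocks are zero. So each later stage has $J\ge\phi$ from its second shell on, and it lasts at most $\eta_kR+2k$. By~\eqref{eq:short}, the block size reaches $\bar K$ within a further time $o(R)$. This contradicts $F$.

\emph{Part two: on $F$, a lucky stage end $\sigma$ in a window implies that $\tau$ exists.}
All times in $[\sigma+W,\sigma+BW]$ are hot. If a stage begins at one of them, that time is critical. Otherwise, the stage in progress at $\sigma+BW$ began in $[\sigma,\sigma+W)$. A fraction at least $1-1/B-o(1)>\phi$ of its blocks are zero, so $\sigma+BW$ is critical.

\emph{Part three: on $F\cap\Omega$, if there is no critical time, then every window contains a stage end.}
We first show that in a shell with $k\le\bar K$ whose range $[qk,(q+1)k)\subseteq[0,R]$ contains no hot time,
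\begin{equation}\label{eq:cold}
\text{the fraction of blocks meeting $Z$ is less than }\phi-\eps .
\end{equation}
By~\eqref{eq:sparse}, $Z$ does not meet $\Lambda_{\sqrt W}$, so we may assume that $q\ge\sqrt W/\bar K-1$, which tends to infinity. By (P3), the range contains at most one switch. So at most $\lceil\phi d\rceil-1$ chains take the value $1$ in it, and each accounts for $(q+1)^{d-1}$ blocks. By~\eqref{eq:sparse}, each chain takes the value $1$ in at most $\eps q$ of the intervals $[q'k,(q'+1)k)$ with $0\le q'<q$. Each such interval accounts for at most $(d-1)(q+1)^{d-2}$ blocks. The shell has at least $dq^{d-1}$ blocks. So the fraction is at most $(\lceil\phi d\rceil-1)/d+(d-1)\eps+o(1)$, and~\eqref{eq:gap} gives~\eqref{eq:cold}.

Now fix a window $(tR,BtR]$. We claim that $k(tR)\le k^*$. Otherwise stage $k^*$ ends at some $n\le tR$, having covered a set $\Lambda_n\setminus\Lambda_a$. Let it have $N$ blocks, of which $N'$ hold repeated words and $N^Z$ meet $Z$. By (P4),
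\begin{equation}\label{eq:end}
\phi N\le N'\le N^Z+\beta N .
\end{equation}
If $[a,n)$ contains no hot time, this contradicts~\eqref{eq:cold}. So let $s$ be its last hot time.

No stage ends in $(s,s+\bar K]$. Indeed, a new block raises the number of blocks with repeated words by at most two. Such a stage end would therefore give $\Delta(s)\le O(\bar KR^{d-1})$, and $s$ would be critical. Since $a>n_{k^*-1}-\bar K$, it follows that $s\ge n_{k^*-1}$. So stage $k^*$ is in progress at $s$, and $\Delta(s)>\gamma R^d$.

By (P3), the blocks of this stage that meet $Z$ without lying in $Z$ have volume $o(R^d)$. The blocks lying in $Z$ all hold the same word. Hence the quantity $(k^*)^d(\phi N-N^Z)$, computed for the blocks parsed by time $s$, is at least $(\gamma-o(1))R^d$. The shell whose range contains $s$ changes it by $o(R^d)$. By~\eqref{eq:cold}, later shells increase it. Since $(k^*)^d\beta N\le\gamma R^d/2$, this contradicts~\eqref{eq:end}. The claim follows.

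Suppose finally that the stage in progress at $tR$ lasts beyond $BtR$. At that time it has $R^{d-o(1)}$ blocks. The fraction not contained in $\{z_1\ge2tR\}$ is at most $2B^{d-1}/(B^d-1)+o(1)\le3/B$. By the claim and (P2), $J\ge1-3/B-o(1)>\phi$. The waiting time is over, so the stage would have ended already. This proves part three.

\emph{Conclusion.} On $F\cap\Omega$, either $\tau$ exists and a chain switches within the next $3\theta R$ steps, or the event of Lemma~\ref{lem:trials} occurs. By the strong Markov property, the first event has probability at most $3d\theta R/W=O(\eps)$. The second has probability at most $\eps$. Hence $\Pr(F)=O(\eps)$. \hfill\IEEEQED

\section{Monotone Rules}\label{sec:monotone}

\begin{theorem}\label{thm:monotone}
Let the code length be given by~\eqref{eq:length}. If a monotone rule is optimal for every ergodic process of positive entropy, then it collapses on some ergodic process of entropy zero. In particular, no monotone rule is optimal for all ergodic processes.
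\end{theorem}

The idea is that an optimal rule must use very large blocks where the entropy is very small. We let the local entropy increase by large factors from slab to slab, while keeping it small everywhere.

\begin{IEEEproof}
Consider first a process of entropy $g>0$. At a checkpoint $m$, monotonicity gives $N\ge m^d/k(m)^d$, and optimality gives $\log N!\le(g+o(1))m^d$. Hence
\begin{equation}\label{eq:large}
\liminf_{s\to\infty}k(s)^d/\log s^d\ge1/g\qquad\text{almost surely.}
\end{equation}

Let $\Cc$ consist of the uniform measures on orbits of periodic arrays. Its closure consists of ergodic processes of entropy zero. We verify the hypothesis of Lemma~\ref{lem:baire}.

Let the array $y$ have period $P$ in each coordinate. Put $b=\lceil10/\eps\rceil$, $Q=\lceil\eps^{-2}\rceil$, and $q_r=Pb^{Q-r}$ for $0\le r<Q$. Let $y_r$ be $y$ with the symbols on $q_r\Z^d$ replaced by independent uniform ones. Shifted uniformly over $\Lambda_{q_r}$, this is an ergodic process of entropy $q_r^{-d}$. So~\eqref{eq:large} holds with $g=q_r^{-d}$ for each of these finitely many shifts of $y_r$.

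Let $R$ be a large multiple of $Qq_0$, and divide $\Lambda_R$ into $Q$ slabs as before. Let $y'$ be the $R$-periodic array that equals $y_r$ on slab $r$. It differs from $y$ on a set of density at most $\eps$. Choose the origin $\mathbf o\in\Lambda_R$ uniformly. With probability $1-O(\eps)$, the cube $\mathbf o+\Lambda_{3\eps R}$ lies in $\Lambda_R$, and $\mathbf o+\Lambda_{\sqrt R}$ lies in a single slab $r<Q-1$.

Fix such an $\mathbf o$. Since $k(s)$ is determined by $x^s$, \eqref{eq:large} shows that with probability $1-o(1)$, uniformly in $\mathbf o$,
\[
k(\sqrt R)\ge K:=q_r\big(\tfrac13\log R^d\big)^{1/d}.
\]
Let $l=q_{r+1}\lceil(3\log R^d)^{1/d}\rceil$. Then $l\le\eps K$ for large $R$. Every $l$-cube contained in the slabs after $r$ has at least $3\log R^d$ uniform symbols. By~\eqref{eq:collision}, with probability $1-o(1)$ none of them is duplicated. At a checkpoint $n\in[\eps R,3\eps R]$ we then have
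\[
V(n,l)\le(R/Q+l)n^{d-1}\le2\eps n^d,
\]
and Lemma~\ref{lem:many} gives~\eqref{eq:bad}. By averaging, some realization of $y'$ satisfies~\eqref{eq:bad} for a fraction $1-O(\eps)$ of the origins. The uniform measure on its orbit is the required element of $\Cc$.
\end{IEEEproof}

\section{A Universal Rule}\label{sec:universal}

The following rule has no threshold. It works in rounds $r=1,2,\dots$, starting with $u_1=1$. Put $a_r=A^{\sqrt r}$. Round $r$ starts from the current checkpoint $m$ and proceeds as follows.
\begin{enumerate}
\item Set the block size to
\[
k^{(r)}=\min\Big\{m+1,\ \Big\lceil\Big(\frac{\log a_r^d}{u_r+1/r}\Big)^{1/d}\Big\rceil\Big\}.
\]
\item Parse one or more shells, stopping as soon as the checkpoint is at least $a_r$.
\item Let $f_r$ be the number of distinct words in this round divided by its number of blocks. Set
\[
u_{r+1}=u_r+r^{-1/4}(f_r-u_r).
\]
\end{enumerate}

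\begin{theorem}\label{thm:universal}
With the code~\eqref{eq:length}, this rule is optimal for every $\mu\in\Perg$, including the processes of entropy zero.
\end{theorem}

\begin{IEEEproof}
We have $u_r\in[0,1]$, $k^{(r)}=O(r^{3/2})$, and $k^{(r)}\to\infty$, with $(k^{(r)})^d\sim\log a_r^d/(u_r+1/r)$. Round $r$ ends at $a_r+O(r^{5/2})$. Its blocks have total volume $(1+o(1))v_r$, where $v_r=a_r^d-a_{r-1}^d$ is of order $a_r^d/\sqrt r$. Its first shell has volume $o(v_r)$. Once the first shell of every round is discarded, all blocks are disjoint.

Since $a_{r+1}/a_r\to1$, it suffices to consider the end $n$ of round $T$, as $T\to\infty$. For a bounded sequence $(g_r)$, write
\[
\langle g\rangle=a_T^{-d}\sum_{r\le T}v_rg_r .
\]
The rounds $r<T-T^{3/4}$ contribute $o(1)$ to this average. The other rounds have $\log a_r\sim\log n$.

The sequence $v_rr^{1/4}$ is eventually increasing, and $v_TT^{1/4}=o(a_T^d)$. Summation by parts gives $\langle r^{1/4}(g_{r+1}-g_r)\rangle\to0$ for every bounded $(g_r)$. Taking $g_r=u_r$ and then $g_r=(u_r-h)^2$, we obtain
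\begin{equation}\label{eq:balance}
\langle f-u\rangle\to0,\qquad\langle(u-h)(f-u)\rangle\to0 .
\end{equation}

Fix $\alpha>0$ and let $0<\delta<\alpha/2$. In a round with $u_r>h+\alpha$, the set $\T_{k^{(r)}}$ has at most $a_r^{d-c}$ elements, for some $c>0$ and all large $r$. So the first occurrences in that round of words from this set have volume $o(v_r)$. By Lemma~\ref{lem:typical}, the blocks holding other words have volume at most $(\delta+o(1))n^d$ over all rounds. Letting $\delta\to0$, we get almost surely
\begin{equation}\label{eq:above}
\langle f\,\mathbf 1_{u>h+\alpha}\rangle\to0 .
\end{equation}

In a round $r\ge T-T^{3/4}$ with $u_r<h-\alpha$, each block has volume at least $\log n^d/(h-\alpha/2)$ when $T$ is large. After the first shell is discarded, the blocks with words repeated in the round still have volume at least $(1-f_r-o(1))v_r$. By Lemma~\ref{lem:repeat}, almost surely
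\begin{equation}\label{eq:below}
\langle(1-f)\,\mathbf 1_{u<h-\alpha}\rangle\to0 .
\end{equation}
If $h\le\alpha$, this is trivially true.

For $u,f,h\in[0,1]$ we have
\[
(u-h)^2+(u-h)(f-u)=(u-h)(f-h)\le\alpha+f\,\mathbf 1_{u>h+\alpha}+(1-f)\,\mathbf 1_{u<h-\alpha}.
\]
Since $\alpha$ is arbitrary, \eqref{eq:balance}--\eqref{eq:below} give $\langle(u-h)^2\rangle\to0$.

In round $r$, the pointer and the descriptor of $l_i$ together take $(1+o(1))\log a_r^d$ symbols per block. So the first sum in~\eqref{eq:length} equals $(\langle u\rangle+o(1))n^d=(h+o(1))n^d$.

It remains to bound the literals. If $h>0$, then $\langle(u-h)^2\rangle\to0$ shows that all blocks, apart from volume $o(n^d)$, have sides $(1+o(1))\kappa(n)$. Lemma~\ref{lem:few} gives $U(n)=o(n^d)$. If $h=0$, we use that a block whose word has occurred before needs no literals. Thus $U(n)\le(\langle f\rangle+o(1))n^d$, and $\langle f\rangle=\langle u\rangle+o(1)\to0$ by~\eqref{eq:balance}.
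\end{IEEEproof}

\section{Remarks}\label{sec:remarks}

The proof of~\cite[Theorem~V.1]{KMSS} applies Lemma~V.7 of that paper, a statement about completed stages, to a stage that is still in progress. This step fails after an overshoot, when the next stage runs for a long time with hardly any long matches.

For $d\ge2$, the algorithm $\SRU_\phi$ also has a much simpler defect at entropy zero. On a constant array, $n_k=2k$ and $U(n_k)=k^d$, so the compression ratio is at least $2^{-d}$. This is caused by the overlap of consecutive shells. The cascade behind Theorem~\ref{thm:generic} makes no use of overlaps, and it occurs at positive entropy and for $d=1$ as well.

Theorems~\ref{thm:generic} and~\ref{thm:wait}(b) count only literals, so they hold however the pointers are encoded. Theorem~\ref{thm:monotone} does use the pointer length in~\eqref{eq:length}, and it makes no claim about pointer codes adapted to word frequencies. All our results concern matches between leading cubical sub-words, which is the setting of~\cite[Theorem~V.1]{KMSS}.

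\end{document}
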